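\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\newtheorem*{theorem}{Theorem}

\title{A short proof of the forward error bounds for\\ Prony's method with a multivariate matrix pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate matrix pencil variant of Prony's method recovers the parameters $t_j$ and the coefficients $c_j$ of an exponential sum
$$f(k)=\sum_{j=1}^{m}c_{j}e^{-2\pi \iota\langle t_{j},k\rangle},\quad k\in \mathbb{Z}^{d},$$
by a truncated SVD, a simultaneous diagonalization and a least squares fit. Bosner bounded its forward errors to first order in the relative noise of the samples. We give a short proof of these bounds in the same setting: the arithmetic is exact, the noise is small, the exact sample matrix has rank $m$, the SVD is truncated at $m$, and the linear combination used for the diagonalization separates the nodes. The proof follows from two exact identities and uses no perturbation theorem for singular vectors, eigenvalues, eigenvectors or least squares problems. It yields explicit inequalities without remainder terms. Gaps between the nonzero singular values disappear from the bounds, and the eigenvalue gap enters only the admissible noise level and the terms of second and higher order.
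\end{abstract}

\section{Introduction}
Consider an exponential sum
$$f(k)=\sum_{j=1}^{m}c_{j}e^{-2\pi \iota \langle t_{j},k\rangle}=\sum_{j=1}^{m}c_jz_j^k,\quad k\in \mathbb{Z}^{d},$$
with distinct $t_j\in[0,1)^d$ and nonzero $c_j\in\mathbb{C}$. The node $z_j$ has the components $z_j(\ell)=e^{-2\pi\iota t_j(\ell)}$, and $z_j^k=\prod_\ell z_j(\ell)^{k(\ell)}$. Prony's problem asks for $t_j$ and $c_j$, given finitely many values of $f$. This paper is concerned with the effect of noise on the algorithm of Ehler, Kunis, Peter and Richter \cite{EKPR}.

We first recall that algorithm. Fix $n\ge1$, put $I_n=\{0,\ldots,n\}^d$ and $N=(n+1)^d$, and arrange the samples as
$$T=[f(k-h)]_{k,h\in I_n},\qquad T_\ell=[f(k-h+e_\ell)]_{k,h\in I_n},\qquad f=[f(k)]_{k\in I_n},$$
where $\ell=1,\ldots,d$. Let $A=[z_j^k]\in\mathbb{C}^{m\times N}$ be the Vandermonde matrix of the nodes, and write $B=A^T$, $D=\diag(c_j)$ and $\Lambda_\ell=\diag(z_1(\ell),\ldots,z_m(\ell))$. Comparing entries gives
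\begin{equation}\label{eq_fact}
T=BDB^*,\qquad T_\ell=B\Lambda_\ell DB^*,\qquad f=Bc.
\end{equation}
The algorithm has four steps.
\begin{enumerate}
\item Compute the $m$ leading singular triplets $U,\Sigma,V$ of $T$, and form $S_\ell=U^*T_\ell V\Sigma^{-1}$.
\item Draw a unit vector $\mu\in\mathbb{C}^d$, and compute an eigenvector matrix $W$ of $C_\mu=\sum_\ell\mu_\ell S_\ell$, with columns of norm $1$.
\item Set $z_j(\ell)=(W^{-1}S_\ell W)(j,j)$ and $t_j(\ell)=-\arg z_j(\ell)/(2\pi)\bmod 1$.
\item Build $B$ from these $z_j$, and find $c$ minimizing $\|Bc-f\|_2$.
\end{enumerate}
We assume throughout that
\begin{equation}\label{eq_assume}
\operatorname{rank}T=m,\qquad \gamma=\min_{i\ne j}|\lambda_i-\lambda_j|>0,\quad\text{where }\lambda_j=\sum_{\ell=1}^d\mu_\ell z_j(\ell),
\end{equation}
with $\gamma=\infty$ if $m=1$. The first condition holds for large $n$ \cite[Theorem 2.1]{EKPR}, and it implies that $B$ has full column rank. The second holds for all $\mu$ outside finitely many hyperplanes.

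Bosner \cite[Section 4]{Bosner} showed that relative errors of size $\varepsilon$ in the samples cause errors of order $\varepsilon$ in $t_j$ and $c_j$, with first order constants that we recall in Section \ref{sec_comp}. That analysis compares every intermediate matrix with its noiseless counterpart. It applies Wedin's theorem to each pair of singular vectors, aligns their phases, splits the error in $S_\ell$ into six terms, and continues with perturbation theorems for eigenvectors and for least squares problems.

Related algorithms have been analyzed in other ways. First order expansions were given by Hua and Sarkar \cite{HS} for the univariate pencil, and by Sahnoun, Usevich and Comon \cite{SUC} for multidimensional ESPRIT. Moitra \cite{Moitra} obtained finite noise bounds for a univariate pencil from Wedin's theorem. Two papers are closest to ours. Huang and Liu \cite[Lemmas 2.3 and 2.4]{HL} show that the matrix computed by univariate ESPRIT is exactly similar to a small perturbation of the diagonal matrix of nodes. They control the similarity by estimating how far the right singular subspace moves, and then invoke a spectral matching theorem. He, Kressner and Plestenjak \cite[Section 3 and Lemma 4.1]{HKP} study steps 2 and 3 for general nearly commuting matrices. They treat the output as a two-sided Rayleigh quotient and, by expanding the perturbed invariant subspaces, show that the first order error does not involve the eigenvalue gap.

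The shortest route to Bosner's bounds that we can assemble from the literature would adapt \cite{HL} to the pencil, apply \cite{HKP}, and finish with least squares perturbation theory. We keep the exact similarity and the Rayleigh quotient from those papers, and remove the perturbation theory around them by two observations. First, the invertibility and the condition number of the similarity follow from the triangle inequality, so no subspaces have to be compared. Second, one lower bound for the product of a left and a right eigenvector proves diagonalizability, matches the computed nodes with the exact ones, and controls the denominator of the Rayleigh quotient.

Our goal is a complete proof along these lines. With $\sigma_1\ge\sigma_2\ge\cdots$ the singular values of $T$, put
$$\kappa=\kappa_2(A)=\frac{\|A\|_2}{\sigma_{\min}(A)},\qquad \tau=\max_{1\le\ell\le d}\|T_\ell\|_F,\qquad L=\frac{\kappa\,(\|T\|_F+\tau)}{\sigma_m}.$$
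Under \eqref{eq_assume}, in exact arithmetic and up to $\mathcal{O}(\varepsilon^2)$, we show that the error is at most $L\varepsilon$ in each $z_j(\ell)$ and at most $L\varepsilon/4$ in each $t_j(\ell)$ modulo $1$, and that the relative error in $c$ is at most $\kappa(1+\sqrt m\,ndL)\varepsilon$. Section \ref{sec_anal} contains the whole proof. Section \ref{sec_comp} verifies that the bounds of \cite{Bosner} follow.

\section{Numerical analysis}\label{sec_anal}
Suppose that the algorithm is run in exact arithmetic on samples with
$$|\tilde f(k)-f(k)|\le\varepsilon|f(k)|,$$
and mark everything it computes by a tilde. The matrices $E_0=\tilde T-T$ and $E_\ell=\tilde T_\ell-T_\ell$ then satisfy
$$\|E_0\|_F\le\varepsilon\|T\|_F,\qquad \|E_\ell\|_F\le\varepsilon\tau,\quad \ell=1,\ldots,d.$$
The symbol $\mathcal{O}$ refers to $\varepsilon\to0$ with the exponential sum, $n$ and $\mu$ fixed, uniformly in the noise.

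We quote two textbook facts \cite{HJ}. One is Schur's theorem: a square matrix is unitarily similar to an upper triangular matrix that has the eigenvalues on its diagonal in any prescribed order. The other is Mirsky's inequality $\sum_i(\tilde\sigma_i-\sigma_i)^2\le\|\tilde T-T\|_F^2$, which gives
\begin{equation}\label{eq_rank}
|\tilde\sigma_i-\sigma_i|\le\varepsilon\|T\|_F,\qquad \Big(\sum_{i>m}\tilde\sigma_i^2\Big)^{1/2}\le\varepsilon\|T\|_F.
\end{equation}
This is the rank criterion of \cite{Bosner}: if $2\varepsilon\|T\|_F<\sigma_m$, exactly $m$ singular values of $\tilde T$ exceed $\varepsilon\|T\|_F$. In the proof we need \eqref{eq_rank} only to know that $\tilde\sigma_m=\sigma_m+\mathcal{O}(\varepsilon)$.

The noise will be measured by
$$\rho=\frac{\varepsilon\|T\|_F}{\tilde\sigma_m},\qquad
\beta=\frac{1+\rho}{1-\rho}\cdot\frac{\kappa\,(\|T\|_F+\tau)}{\tilde\sigma_m}\,\varepsilon,\qquad
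s=\frac{2\sqrt d\,\beta}{\gamma},$$
and we assume
\begin{equation}\label{eq_small}
\varepsilon\|T\|_F<\tilde\sigma_m,\qquad 2s^2<1.
\end{equation}
Both conditions hold for small $\varepsilon$, and then $\beta=L\varepsilon+\mathcal{O}(\varepsilon^2)$ and $s=\mathcal{O}(\varepsilon)$.

\subsection{Reduced SVD}
Put $R=\tilde V\tilde\Sigma^{-1}$, so that $\tilde TR=\tilde U$ and $\|R\|_2=1/\tilde\sigma_m$. By \eqref{eq_fact}, the $m\times m$ matrix $Y=DB^*R$ satisfies
\begin{equation}\label{eq_BY}
BY=TR=\tilde U-E_0R.
\end{equation}
The columns of $\tilde U$ are orthonormal and $\|E_0R\|_2\le\rho<1$, so
\begin{equation}\label{eq_iso}
(1-\rho)\|x\|_2\le\|BYx\|_2\le(1+\rho)\|x\|_2,\qquad x\in\mathbb{C}^m.
\end{equation}
Hence the singular values of $Y$ lie between $(1-\rho)/\|A\|_2$ and $(1+\rho)/\sigma_{\min}(A)$. In particular, $Y$ is invertible and $\kappa_2(Y)\le\kappa(1+\rho)/(1-\rho)$.

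Let $F_\ell=\tilde U^*E_\ell R$ for $\ell=0,\ldots,d$. Multiplying \eqref{eq_BY} by $\tilde U^*$ gives $\tilde U^*B=(I-F_0)Y^{-1}$, while \eqref{eq_fact} gives $\tilde S_\ell=\tilde U^*B\Lambda_\ell Y+F_\ell$. Substituting one into the other, we obtain the first identity,
\begin{equation}\label{eq_sim}
Y\tilde S_\ell Y^{-1}=\Lambda_\ell+G_\ell,\qquad G_\ell=YF_\ell Y^{-1}-YF_0Y^{-1}\Lambda_\ell.
\end{equation}
Since $\Lambda_\ell$ is unitary,
$$\|G_\ell\|_F\le\kappa_2(Y)\,\frac{\|E_\ell\|_F+\|E_0\|_F}{\tilde\sigma_m}\le\beta.$$

\subsection{Simultaneous diagonalization}
By \eqref{eq_sim}, $M=Y\tilde C_\mu Y^{-1}$ equals $\Lambda+G$, where $\Lambda=\diag(\lambda_j)$ and $\|G\|_2\le\sum_\ell|\mu_\ell|\beta\le\sqrt d\,\beta$. For each distinct eigenvalue $\nu$ of $M$, fix a $j$ for which $\lambda_j$ is nearest to $\nu$, and call it the \emph{index} of $\nu$. Then $|\lambda_i-\nu|\ge\gamma/2$ for all $i\ne j$. Unit right and left eigenvectors for $\nu$ satisfy $(\Lambda-\nu I)x=-Gx$ and $y^*(\Lambda-\nu I)=-y^*G$, and taking norms gives
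\begin{equation}\label{eq_conc}
\sum_{i\ne j}|x(i)|^2\le s^2,\qquad \sum_{i\ne j}|y(i)|^2\le s^2.
\end{equation}
This is the usual residual estimate, as in \cite{DK}. Now let $x$ and $y$ be a unit right and a unit left eigenvector whose eigenvalues, equal or not, have the same index $j$. By \eqref{eq_conc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_overlap}
|y^*x|\ge|y(j)||x(j)|-\sum_{i\ne j}|y(i)||x(i)|\ge1-2s^2>0.
\end{equation}

List the $m$ eigenvalues of $M$ with multiplicity, choose any two entries of the list, and place them first and last in a Schur form. The first Schur vector is a right eigenvector for one of them, the last is a left eigenvector for the other, and these two vectors are orthogonal. By \eqref{eq_overlap}, the two entries have different indices. Thus $M$ has $m$ distinct eigenvalues, one for each index. Consequently $\tilde W$ exists, and we order its columns so that the $j$-th belongs to the eigenvalue $\tilde\lambda_j$ of index $j$.

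The matrix $P=Y\tilde W$ diagonalizes $M$, and $\tilde W^{-1}\tilde S_\ell\tilde W=P^{-1}(\Lambda_\ell+G_\ell)P$. Let $x$ and $y$ be unit right and left eigenvectors of $M$ for $\tilde\lambda_j$. Row $j$ of $P^{-1}$ and column $j$ of $P$ are multiples of $y^*$ and $x$, and their product is $1$. Therefore $\tilde z_j(\ell)=y^*(\Lambda_\ell+G_\ell)x/y^*x$. Subtracting $z_j(\ell)$ gives the second identity,
\begin{equation}\label{eq_rq}
\tilde z_j(\ell)-z_j(\ell)=\frac{1}{y^*x}\Big(y^*G_\ell x+\sum_{i\ne j}\big(z_i(\ell)-z_j(\ell)\big)\,\overline{y(i)}\,x(i)\Big),
\end{equation}
which expresses the stationarity of the two-sided Rayleigh quotient \cite{Parlett,HKP}. As $|z_i(\ell)-z_j(\ell)|\le2$, it follows from \eqref{eq_conc} and \eqref{eq_overlap} that
\begin{equation}\label{eq_z}
|\tilde z_j(\ell)-z_j(\ell)|\le\omega,\qquad\text{where }\ \omega=\frac{\beta+2s^2}{1-2s^2}.
\end{equation}

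\subsection{Parameters and coefficients}
Write $|a|_{\mathbb{T}}$ for the distance from $a\in\mathbb{R}$ to the nearest integer. A complex number at distance $r<1$ from $1$ has an argument of modulus at most $\arcsin r\le\pi r/2$. If $\omega<1$, this applies to $\tilde z_j(\ell)/z_j(\ell)$ and gives
\begin{equation}\label{eq_t}
|\tilde t_j(\ell)-t_j(\ell)|_{\mathbb{T}}\le\tfrac14|\tilde z_j(\ell)-z_j(\ell)|\le\tfrac14\omega.
\end{equation}

For $k\in I_n$, the quotient $\tilde z_j^k/z_j^k$ is a product of at most $nd$ numbers within $\omega$ of $1$, so $|\tilde z_j^k-z_j^k|\le(1+\omega)^{nd}-1$. The matrix $B$ has $mN$ entries, and its columns have norm $\sqrt N\le\|A\|_2$. Hence
$$\|\tilde B-B\|_F\le\zeta\|A\|_2,\qquad\text{where }\ \zeta=\sqrt m\,\big((1+\omega)^{nd}-1\big).$$
If $\kappa\zeta<1$, the triangle inequality gives $\sigma_{\min}(\tilde B)\ge(1-\kappa\zeta)\sigma_{\min}(A)>0$. The least squares solution is then $\tilde c=\tilde B^\dagger\tilde f$, and $\tilde B^\dagger\tilde B=I$. Together with $f=Bc$ this gives
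$$\tilde c-c=\tilde B^\dagger\big((\tilde f-f)-(\tilde B-B)c\big).$$
Since $\|\tilde f-f\|_2\le\varepsilon\|A\|_2\|c\|_2$, we arrive at
\begin{equation}\label{eq_c}
\frac{\|\tilde c-c\|_2}{\|c\|_2}\le\frac{\kappa(\varepsilon+\zeta)}{1-\kappa\zeta}.
\end{equation}
Finally, $\omega=L\varepsilon+\mathcal{O}(\varepsilon^2)$ and $\zeta=\sqrt m\,ndL\varepsilon+\mathcal{O}(\varepsilon^2)$. We have proved the following.

\begin{theorem}
Assume \eqref{eq_assume}, and let the algorithm be run in exact arithmetic, with the SVD truncated at $m$, on samples with relative errors at most $\varepsilon$. If \eqref{eq_small} holds, then $\tilde C_\mu$ has distinct eigenvalues and the computed nodes can be ordered so that \eqref{eq_z} holds for all $j$ and $\ell$. In that order, \eqref{eq_t} holds if also $\omega<1$, and \eqref{eq_c} holds if also $\kappa\zeta<1$. All these conditions on the noise are met for sufficiently small $\varepsilon$, and
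\begin{gather*}
|\tilde z_j(\ell)-z_j(\ell)|\le L\varepsilon+\mathcal{O}(\varepsilon^2),\qquad
|\tilde t_j(\ell)-t_j(\ell)|_{\mathbb{T}}\le\tfrac14L\varepsilon+\mathcal{O}(\varepsilon^2),\\
\frac{\|\tilde c-c\|_2}{\|c\|_2}\le\kappa\big(1+\sqrt m\,ndL\big)\varepsilon+\mathcal{O}(\varepsilon^2).
\end{gather*}
\end{theorem}

\section{Comparison with the original bounds}\label{sec_comp}
The bounds of \cite{Bosner} are expressed through
$$\tilde\gamma=\min_{i\ne j}|\lambda_j-\tilde\lambda_i|,\qquad
\delta=\min_{i\le m}\min\Big\{\sigma_i,\ \min_{j\le N,\,j\ne i}|\sigma_i-\tilde\sigma_j|\Big\},\qquad
\eta=\min_{j,\ell}|\operatorname{Re}z_j(\ell)\operatorname{Im}z_j(\ell)|.$$
We take $m\ge2$, so that $\tilde\gamma$ is defined, and regard a bound with a zero denominator as void. With a constant $g\ge0$ that is not specified in \cite{Bosner}, put
\begin{align*}
K&=\Big(1+\frac{2\sqrt{md}}{\tilde\gamma\,\sigma_{\min}(W)}\Big)\Big(1+\frac{(1+4\sqrt2+(2+g)\sqrt{2m})\|T\|_F}{\delta}\Big)\frac{\tau\,\kappa_2(W)}{\tilde\sigma_m},\\
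H&=\frac{\|T\|_F\,\tau\,\kappa_2(W)}{\delta\,\tilde\sigma_m}.
\end{align*}
In this notation the bounds read
\begin{align}
|\tilde z_j(\ell)-z_j(\ell)|\le\|\tilde W^{-1}\tilde S_\ell\tilde W-\Lambda_\ell\|_F&\le K\varepsilon+\mathcal{O}(\varepsilon^2),\label{eq_B1}\\
|\tilde t_j(\ell)-t_j(\ell)|&\le\frac{|\tilde z_j(\ell)-z_j(\ell)|}{\pi\eta}+\mathcal{O}(\varepsilon^2),\label{eq_B2}\\
\frac{\|\tilde c-c\|_2}{\|c\|_2}&\le C\,\frac{d^{3/2}m^2nN^{1/2}}{\tilde\gamma\,\sigma_{\min}(W)}\,H\kappa\,\varepsilon+\mathcal{O}(\varepsilon^2),\label{eq_B3}
\end{align}
where $C$ is another unspecified constant. We deduce all three, for every $g\ge0$ and with $C=12$.

We begin by relating the constants. For $\varepsilon=0$, equations \eqref{eq_BY} and \eqref{eq_sim} say that $B=UY^{-1}$ and that $Y^{-1}$ diagonalizes $C_\mu$. So $Y^{-1}$ has the singular values and the column norms of $B$. The eigenvalues of $C_\mu$ are simple, hence $W=N^{-1/2}Y^{-1}$ up to the order and the phases of the columns. Therefore $\kappa_2(W)=\kappa$ and $\sigma_{\min}(W)\le1$. The eigenvalues of $S_\ell$ have modulus $1$, so $1\le\|S_\ell\|_2\le\tau/\sigma_m$. Thus $\delta\le\sigma_m\le\min\{\|T\|_F,\tau\}$, and for $\tilde L=L\sigma_m/\tilde\sigma_m$ we get
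\begin{equation}\label{eq_const}
L\ge2,\qquad \tilde L\le2H,\qquad K\ge4\Big(1+\frac{2\sqrt{md}}{\tilde\gamma}\Big)H\ge\Big(1+\frac{4\sqrt{md}}{\tilde\gamma}\Big)\tilde L.
\end{equation}
Moreover $\tilde L=L+\mathcal{O}(\varepsilon)$, and $\tilde\gamma=\gamma+\mathcal{O}(\varepsilon)$ because $\tilde\lambda_j=\sum_\ell\mu_\ell\tilde z_j(\ell)$. We may therefore replace $L,\gamma$ by $\tilde L,\tilde\gamma$ in our first order terms.

The bound $K\varepsilon+\mathcal{O}(\varepsilon^2)$ for the nodes is now immediate. Inequality \eqref{eq_B1} also covers the off-diagonal entries, which the algorithm discards. To include them, write column $j$ of $P=Y\tilde W$ as $\alpha_jx_j$, with $\|x_j\|_2=1$ and $x_j(j)>0$. Then $x_j=e_j+\mathcal{O}(\varepsilon)$ by \eqref{eq_conc}, and $|\alpha_j|\,\|Bx_j\|_2=1+\mathcal{O}(\varepsilon)$ by \eqref{eq_iso}. So $\sqrt N P$ is within $\mathcal{O}(\varepsilon)$ of a diagonal unitary matrix, and $\kappa_2(P)=1+\mathcal{O}(\varepsilon)$. Column $j$ of $P^{-1}\Lambda_\ell P-\Lambda_\ell$ equals $\alpha_jP^{-1}(\Lambda_\ell-z_j(\ell)I)x_j$, whose norm is at most $2s\kappa_2(P)$ by \eqref{eq_conc}. Adding $P^{-1}G_\ell P$, we find
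$$\|\tilde W^{-1}\tilde S_\ell\tilde W-\Lambda_\ell\|_F\le\kappa_2(P)\big(\beta+2\sqrt m\,s\big)=\Big(1+\frac{4\sqrt{md}}{\tilde\gamma}\Big)\tilde L\varepsilon+\mathcal{O}(\varepsilon^2),$$
and \eqref{eq_const} gives \eqref{eq_B1}.

If $\eta>0$, no $t_j(\ell)$ is zero, so for small $\varepsilon$ the distance modulo $1$ in \eqref{eq_t} is the ordinary distance. Since $\eta\le1/2$, we have $1/4<1/(\pi\eta)$, and \eqref{eq_B2} follows.

For small $\varepsilon$ we have $\tilde L\ge1$, and also $\tilde\gamma\le3\sqrt d$ because $|\lambda_j|\le\sqrt d$. Hence
$$1+\sqrt m\,nd\tilde L\le4\sqrt m\,ndH\le\frac{12\,d^{3/2}m^{1/2}n}{\tilde\gamma\,\sigma_{\min}(W)}\,H,$$
and the Theorem gives \eqref{eq_B3} with a factor $m^{3/2}N^{1/2}$ to spare.

The absence of $\delta$ matters even for well conditioned problems. Take distinct $t_j$ on the grid $(n+1)^{-1}I_n$, and let all $|c_j|=1$. Then $B^*B=NI$, $\sigma_1=\cdots=\sigma_m=N$ and $\|T\|_F=\tau=N\sqrt m$. By \eqref{eq_rank}, $\delta\le\varepsilon\|T\|_F$, so $K\varepsilon$ does not tend to zero with $\varepsilon$. For every $\mu$ with $\gamma>0$, the Theorem applies with $L=2\sqrt m$.

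\section{Conclusion}
Under \eqref{eq_assume}, in exact arithmetic and for small noise, the forward error bounds for the multivariate matrix pencil method follow from the identities \eqref{eq_sim} and \eqref{eq_rq} by elementary norm estimates. The intermediate estimates of \cite{Bosner} for the errors in $U$, $V$, $S_\ell$ and $W$ are not needed. The resulting bounds imply the original forward error bounds, hold at an explicit noise level, and remain informative when $T$ has repeated nonzero singular values or a component of a node lies on the real or imaginary axis.

\end{document}
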